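# Short proofs for two weak constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Schuverdt and Silva introduced the Constant Rank of the Subspace Component (CRSC) and Constant Positive Generator (CPG) constraint qualifications. We give short proofs of their main results, for problems in $\mathbb R^n$ with finitely many constraints and continuously differentiable data. The results are that the Relaxed Constant Positive Linear Dependence condition (RCPLD) implies CRSC, that CRSC implies CPG, that under CPG Abadie's condition holds and approximate KKT points are KKT points, and that CRSC is locally stable and yields a local error bound. Besides elementary calculus and linear algebra, we use only Farkas' lemma and the inverse function theorem. After one change of variables, feasible arcs can be taken to be segments, and the error bound comes from an explicit formula for a nearby feasible point.

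## 1 Introduction

This note concerns the problem

$$
\begin{aligned}
\min\quad & f_0(x)\\
\text{s.t.}\quad & f_i(x)=0,\quad i\in\mathcal I=\{1,\dots,m\},\\
& f_j(x)\le 0,\quad j=m+1,\dots,m+p,
\end{aligned}
\tag{NOP}
$$

with $f_0,\dots,f_{m+p}:\mathbb R^n\to\mathbb R$ of class $C^1$. Let $F$ be the feasible set, and let $\mathcal A(y)$ index the inequalities active at $y\in F$. We fix $x\in F$ and write

$$
\mathcal J=\mathcal A(x),\qquad a_\ell=\nabla f_\ell(x).
$$

Given sets $S,T$ of constraint indexes and a point $y$, put

$$
\operatorname{span}_+(S,T;y)=\Big\{\sum_{i\in S}\lambda_i\nabla f_i(y)+\sum_{j\in T}\mu_j\nabla f_j(y)\ \Big|\ \lambda_i\in\mathbb R,\ \mu_j\ge0\Big\}.
$$

Such sums are called *positive combinations*. The pair $(S,T)$ is *positively linearly dependent* at $y$ if one of them vanishes with coefficients not all zero. Otherwise it is *positively linearly independent*.

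The *tangent cone* $\mathcal T(x)$ consists of the limits of $(x^k-x)/t_k$ with $x^k\in F$ and $t_k\downarrow0$. It is closed and lies in the *linearized cone*

$$
\mathcal F(x)=\{h\mid a_i\cdot h=0,\ i\in\mathcal I;\ \ a_j\cdot h\le0,\ j\in\mathcal J\}.
$$

Farkas' lemma identifies the polar cone $\mathcal F(x)^\circ=\{v\mid v\cdot h\le0\text{ for all }h\in\mathcal F(x)\}$:

$$
\mathcal F(x)^\circ=\operatorname{span}_+(\mathcal I,\mathcal J;x).\tag{1}
$$

The Karush–Kuhn–Tucker (KKT) condition reads $-a_0\in\mathcal F(x)^\circ$. A *constraint qualification* (CQ) is an assumption on the constraints that makes KKT necessary for local optimality. Since a local minimizer satisfies $-a_0\in\mathcal T(x)^\circ$, Abadie's condition $\mathcal T(x)=\mathcal F(x)$ [1] is a CQ.

Two classical CQs that involve only gradients are the Mangasarian–Fromovitz condition (MFCQ) [14] and Janin's constant rank condition [11]. The latter was weakened by Qi and Wei [17] and by Minchenko and Stakhovski [16]. These two relaxations were combined in [7].

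**Definition 1.1.** *Let $\tilde{\mathcal I}\subset\mathcal I$ index a basis of $\operatorname{span}\{a_i\mid i\in\mathcal I\}$. RCPLD holds at $x$ if, for $y$ in a neighborhood of $x$:*

1. *the rank of $\{\nabla f_i(y)\}_{i\in\mathcal I}$ is constant;*
2. *the family $\{\nabla f_\ell(y)\}_{\ell\in\tilde{\mathcal I}\cup S}$ is linearly dependent for every $S\subset\mathcal J$ such that $(\tilde{\mathcal I},S)$ is positively linearly dependent at $x$.*

Andreani, Haeser, Schuverdt and Silva [8] discovered that it is enough to control one family of gradients. For $y\in F$ let

$$
\mathcal J_-(y)=\{j\in\mathcal A(y)\mid-\nabla f_j(y)\in\mathcal F(y)^\circ\},
$$

and set

$$
\mathcal J_-=\mathcal J_-(x),\qquad \mathcal J_+=\mathcal J\setminus\mathcal J_-,\qquad \mathcal E=\mathcal I\cup\mathcal J_-.
$$

**Definition 1.2.** *CRSC holds at $x$ if the rank of $\{\nabla f_\ell(y)\}_{\ell\in\mathcal E}$ is constant for $y$ near $x$.*

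They also introduced the weaker CPG condition and related it to the approximate KKT (AKKT) condition. Both are recalled in Section 3. The following theorem collects their main results [8, Theorems 3.1, 4.1, 4.2, 4.5 and 5.4, Corollary 3.2, Lemmas 5.2 and 5.3]. Infeasibility is measured by

$$
r(y)=\max\{0;\ |f_i(y)|,\ i\in\mathcal I;\ f_j(y),\ j=m+1,\dots,m+p\}.
$$

**Main Theorem.** *Let $x$ be a feasible point of* (NOP), *with $C^1$ data.*

1. *If CPG holds at $x$, then Abadie's condition holds at $x$, so CPG is a CQ. If in addition $x$ is an AKKT point, then it is a KKT point.*
2. *At $x$, RCPLD implies CRSC, and CRSC implies CPG.*
3. *If CRSC holds at $x$, there is $\alpha>0$ such that $\operatorname{dist}(y,F)\le\alpha\,r(y)$ for all $y$ near $x$. Moreover, at every feasible $y$ near $x$, the constraints in $\mathcal J_-$ are active, $\mathcal J_-(y)=\mathcal J_-$, and CRSC holds.*

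The error bound in [8] assumes second derivatives. Guo, Zhang and Lin [10] proved it for $C^1$ data. Kruger, Minchenko and Outrata [12] studied CRSC under the name of relaxed MFCQ. Andreani, Haeser, Mito and Ramírez [6] extended it to conic constraints through facial reduction. More recently, Andreani, da Rosa and Secchin [2] studied local reformulations that satisfy MFCQ, and obtained an error bound under a relaxation of CRSC.

The statements above are therefore known, and our contribution is the proof. The table shows what it replaces.

| Statement | Proof in [8] | Proof here |
|---|---|---|
| Item 1 | Feasible arcs under MFCQ for Abadie's condition; a separate analysis of bounded and unbounded multipliers for AKKT | One inequality, (3), for both |
| RCPLD implies CRSC | Extraction of a positive basis, Reay's partition lemma [18], and an induction over the parts | One minimal counterexample |
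| Item 3 | Three lemmas, two results of Lu [13], and the error bound theorem for RCPLD [7] | Lemma 5.1 and formula (7) |

A proof of the error bound by reduction to MFCQ has to justify the reformulation, invoke the error bound under MFCQ [19], and compare the residuals of the two systems. Here no earlier error bound is invoked, and no variational principle, penalty problem or nonsmooth calculus is needed. Our step-by-step comparison is with [8]; for [2, 10, 12] we compare only results.

Several ingredients are borrowed. The change of variables is the first step in the usual proof of the constant rank theorem. Such coordinates were used for constant rank CQs in [11, 3, 6], and Mascarenhas [15] used a related canonical form for second-order conditions. The direction $d$ of Lemma 2.1 is built as in [6, Section 3], from the description of $\mathcal J_-$ in [12]. We also use the elimination step of Carathéodory's lemma, a basic property of positive spanning sets [9], and the classical device of restoring inequalities along a Mangasarian–Fromovitz direction. What we have not seen elsewhere is the limit subspace argument of Theorem 4.2, and the direct derivation of items 1 and 3 from (3) and (5)–(7).

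Section 2 contains two preparatory lemmas. Sections 3, 4 and 5 prove items 1, 2 and 3, respectively.

## 2 The subspace component and adapted coordinates

Neither lemma in this section requires a CQ. Let

$$
L=\operatorname{span}\{a_\ell\mid \ell\in\mathcal E\}.
$$

For $\ell\in\mathcal E$, both $a_\ell$ and $-a_\ell$ lie in the convex cone $\mathcal F(x)^\circ$. Hence $L\subset\mathcal F(x)^\circ$, and every vector of $\mathcal F(x)$ is orthogonal to $L$.

**Lemma 2.1.** *There is $d\in\mathcal F(x)\subset L^\perp$ with $a_j\cdot d<0$ for all $j\in\mathcal J_+$. Moreover, $L=\operatorname{span}_+(\mathcal I,\mathcal J_-;x)$.*

*Proof.* For $j\in\mathcal J_+$ we have $-a_j\notin\mathcal F(x)^\circ$, so some $d_j\in\mathcal F(x)$ satisfies $a_j\cdot d_j<0$. Take $d=\sum_{j\in\mathcal J_+}d_j$, with $d=0$ if $\mathcal J_+$ is empty.

By (1), any $v\in L$ is a positive combination for $(\mathcal I,\mathcal J)$ at $x$. Taking the inner product with $d$ shows that its coefficients on $\mathcal J_+$ vanish. Thus $L\subset\operatorname{span}_+(\mathcal I,\mathcal J_-;x)$, and the other inclusion is clear. $\square$

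From now on we translate the variables so that $x=0$.

**Lemma 2.2.** *Suppose that $\{a_i\}_{i\in B}$ is linearly independent. There is a $C^1$ diffeomorphism $\Phi$ between neighborhoods of $0$, with $\Phi(0)=0$ and $D\Phi(0)=\mathrm{Id}$, such that $f_i\circ\Phi^{-1}$ has constant gradient $a_i$ for each $i\in B$.*

*Proof.* Choose vectors $b_k$ with $a_i\cdot b_k=\delta_{ik}$ for $i,k\in B$, and set

$$
\Phi(y)=y+\sum_{k\in B}\big(f_k(y)-f_k(0)-a_k\cdot y\big)\,b_k .
$$

Then $\Phi(0)=0$ and $D\Phi(0)=\mathrm{Id}$, so the inverse function theorem gives a local $C^1$ inverse. Finally, $f_i(y)=f_i(0)+a_i\cdot\Phi(y)$ for $i\in B$. $\square$

Replacing every $f_\ell$, including $f_0$, by $f_\ell\circ\Phi^{-1}$ affects no hypothesis or conclusion of the Main Theorem, for the following reasons.

- At corresponding points the function values agree, and all gradients are multiplied by the same invertible matrix $D\Phi(y)^{-T}$, which tends to the identity as $y\to0$. This preserves the vectors $a_\ell$, all linear relations among gradients, and the AKKT condition.
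- The tangent cone at $0$ is unchanged, because $\Phi(y)=y+o(\|y\|)$.
- A local error bound changes only in its constant, because $\Phi$ and $\Phi^{-1}$ are Lipschitz near $0$.

We may therefore assume that $\nabla f_i\equiv a_i$ near $0$ for all $i\in B$. We then say that the coordinates are *adapted to $B$*.

## 3 Consequences of the CPG condition

**Definition 3.1** ([8]). *CPG holds at $x$ if there is an index set $B$ such that $(B,\mathcal J_+)$ is positively linearly independent at $x$ and*

$$
\operatorname{span}_+(\mathcal I,\mathcal J;y)\subset\operatorname{span}_+(B,\mathcal J_+;y)\tag{2}
$$

*for all $y$ near $x$, with equality at $y=x$.*

**Definition 3.2** ([5]). *The feasible point $x$ is an AKKT point if there are $x^k\to x$ and $v^k\in\operatorname{span}_+(\mathcal I,\mathcal J;x^k)$ with $\nabla f_0(x^k)+v^k\to0$.*

**Theorem 3.1.** *Suppose that CPG holds at $x$. Then $\mathcal T(x)=\mathcal F(x)$. If $x$ is also an AKKT point, then it is a KKT point.*

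*Proof.* The vectors $a_i$, $i\in B$, are linearly independent, so we can use coordinates adapted to $B$. Fix $h\in\mathcal F(x)$ and $\varepsilon>0$, and put $e=h+\varepsilon d\in\mathcal F(x)$.

For $i\in B$, equality in (2) at $x$ gives $\pm a_i\in\mathcal F(x)^\circ$. Hence $\nabla f_i(y)\cdot e=a_i\cdot e=0$ near $0$. For $j\in\mathcal J_+$ we have $a_j\cdot e<0$, and so $\nabla f_j(y)\cdot e<0$ near $0$. By (2), for all $y$ near $0$,

$$
v\cdot e\le0\qquad\text{for every }v\in\operatorname{span}_+(\mathcal I,\mathcal J;y).\tag{3}
$$

In particular, the functions $\pm f_i$, $i\in\mathcal I$, and $f_j$, $j\in\mathcal J$, are nonincreasing along $t\mapsto te$ for small $t\ge0$. They vanish at $t=0$, and the inactive constraints stay negative. Thus $te$ is feasible for small $t\ge0$, and $e\in\mathcal T(x)$. Letting $\varepsilon\downarrow0$ gives $h\in\mathcal T(x)$.

If $x$ is an AKKT point, (3) also gives $a_0\cdot e=-\lim_k v^k\cdot e\ge0$. Letting $\varepsilon\downarrow0$, we obtain $a_0\cdot h\ge0$ for every $h\in\mathcal F(x)$. This is the KKT condition. $\square$

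## 4 Relations among RCPLD, CRSC and CPG

**Theorem 4.1.** *If CRSC holds at $x$, then so does CPG.*

*Proof.* Let $B\subset\mathcal E$ index a basis of $L$. The gradients indexed by $B$ stay independent near $x$, so CRSC gives

$$
\nabla f_\ell(y)\in\operatorname{span}\{\nabla f_i(y)\mid i\in B\}\qquad\text{for }\ell\in\mathcal E\text{ and }y\text{ near }x.\tag{4}
$$

This implies (2). Equality holds at $x$ because $L\subset\mathcal F(x)^\circ$.

If a positive combination for $(B,\mathcal J_+)$ vanishes at $x$, its inner product with $d$ shows that the coefficients on $\mathcal J_+$ are zero. Those on $B$ are then zero by linear independence. $\square$

For the next implication we study the linear relations among the gradients. If the rank jumps, some relation valid at $x$ is lost nearby. RCPLD will allow us to shorten any lost relation that is nonnegative on $\mathcal J_-$.

**Theorem 4.2.** *If RCPLD holds at $x$, then so does CRSC.*

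*Proof.* By the first part of RCPLD, the gradients indexed by $\tilde{\mathcal I}$ span all the equality gradients near $x$. Discarding the other equalities changes neither $\mathcal J_-$ nor the rank in Definition 1.2. So assume that $\mathcal I=\tilde{\mathcal I}$, and let

$$
R(y)=\Big\{\lambda\in\mathbb R^{\mathcal E}\ \Big|\ \sum_{\ell\in\mathcal E}\lambda_\ell\nabla f_\ell(y)=0\Big\}.
$$

Suppose that CRSC fails. The rank cannot decrease near $x$, so there are $y^k\to x$ such that the spaces $R(y^k)$ have a common dimension smaller than $\dim R(x)$. Pass to a subsequence along which orthonormal bases of these spaces converge. The limit vectors span a *proper* subspace $R_*$ of $R(x)$, which contains every accumulation point of every sequence $\nu^k\in R(y^k)$.

Call $\lambda\in R(x)$ *admissible* if $\lambda_j\ge0$ for all $j\in\mathcal J_-$. By Lemma 2.1, the vector $-\sum_{j\in\mathcal J_-}a_j$ lies in $\operatorname{span}_+(\mathcal I,\mathcal J_-;x)$. Hence some element of $R(x)$ has all its $\mathcal J_-$ coordinates at least $1$. The admissible vectors thus have nonempty interior in $R(x)$, and cannot all lie in $R_*$. Choose an admissible $\lambda\notin R_*$ for which

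$$
S=\{j\in\mathcal J_-\mid\lambda_j>0\}
$$

has the fewest elements.

Since $\lambda\ne0$, the pair $(\mathcal I,S)$ is positively linearly dependent at $x$. For large $k$, RCPLD provides unit vectors $\nu^k\in R(y^k)$ supported in $\mathcal I\cup S$. Let $\nu\in R_*$ be an accumulation point of them. The vectors $a_i$, $i\in\mathcal I$, are independent, so $\nu_j\neq0$ for some $j\in S$. Changing the sign of $\nu$ if necessary, we may define

$$
t=\min\{\lambda_j/\nu_j\mid j\in S,\ \nu_j>0\}.
$$

Then $\lambda-t\nu$ is admissible, lies outside $R_*$, and has fewer positive $\mathcal J_-$ coordinates than $\lambda$. This contradicts the choice of $\lambda$. $\square$

Two examples from [8], both at the origin, show that the implications are strict. The system $y\le0$, $-y\le0$, $y^2\le0$ has constant rank one, but its last constraint violates RCPLD. For the system

$$
f_1=y_1^3-y_2\le0,\qquad f_2=y_1^3+y_2\le0,\qquad f_3=y_1\le0,
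$$

we have $\mathcal J_-=\{1,2\}$ and $\nabla f_2=-\nabla f_1+6y_1^2\nabla f_3$. So CPG holds with $B=\{1\}$, while CRSC fails.

## 5 Applications

### 5.1 Error bound and local stability

Assume throughout this subsection, except in Remark 5.4, that CRSC holds at $x=0$. Let $B\subset\mathcal E$ index a basis of $L$, and use coordinates adapted to $B$. Let $P$ be the orthogonal projection onto $L$.

After rescaling $d$, we can choose $M>0$ and an open ball $U$ centered at $0$ on which:

- (4) holds;
- the constraints inactive at $0$ are negative;
- $\nabla f_j\cdot d\le-1$ and $\|\nabla f_j\|\le M$ for all $j\in\mathcal J_+$.

**Lemma 5.1.** *After shrinking $U$, there is $c>0$ such that, for all $y\in U$,*

$$
f_\ell(y)=f_\ell(Py),\qquad\ell\in\mathcal E,\tag{5}
$$

$$
c\,\|Py\|\le r(y).\tag{6}
$$

*Proof.* In adapted coordinates, (4) says that $\nabla f_\ell(y)\in L$ for $\ell\in\mathcal E$ and $y\in U$. The segment from $y$ to $Py$ lies in $U$ and is orthogonal to $L$. Hence $f_\ell$ is constant on it, which is (5).

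Consider the residual of the constraints in $\mathcal E$ and that of their linearizations:

$$
\begin{aligned}
\rho(u)&=\max\{0;\ |f_i(u)|,\ i\in\mathcal I;\ f_j(u),\ j\in\mathcal J_-\},\\
\rho_0(u)&=\max\{0;\ |a_i\cdot u|,\ i\in\mathcal I;\ a_j\cdot u,\ j\in\mathcal J_-\}.
\end{aligned}
$$

Suppose that $u\in L$ and $\rho_0(u)=0$. Then $v\cdot u\le0$ for all $v\in\operatorname{span}_+(\mathcal I,\mathcal J_-;x)=L$, and taking $v=u$ gives $u=0$. By compactness of the unit sphere and homogeneity, there is $c>0$ with $\rho_0(u)\ge2c\|u\|$ on $L$.

Since $\rho(u)=\rho_0(u)+o(\|u\|)$, we can shrink $U$ so that $\rho(u)\ge c\|u\|$ on $L\cap U$. By (5),

$$
c\|Py\|\le\rho(Py)=\rho(y)\le r(y).\qquad\square
$$

**Theorem 5.2.** *If CRSC holds at $x$, then at every feasible $y$ near $x$ the constraints in $\mathcal J_-$ are active, $\mathcal J_-(y)=\mathcal J_-$, and CRSC holds.*

*Proof.* Let $y\in U$ be feasible. By (6), $Py=0$. Identity (5) and its derivative give

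$$
f_\ell(y)=0,\qquad\nabla f_\ell(y)=P\nabla f_\ell(0)=a_\ell\qquad(\ell\in\mathcal E).
$$

Thus $\mathcal J_-\subset\mathcal A(y)\subset\mathcal J$. By Lemma 2.1, $L=\operatorname{span}_+(\mathcal I,\mathcal J_-;y)\subset\mathcal F(y)^\circ$, and so $\mathcal J_-\subset\mathcal J_-(y)$.

On the other hand, $d\in\mathcal F(y)$ and $\nabla f_j(y)\cdot d<0$ for $j\in\mathcal J_+$. No such $j$ can belong to $\mathcal J_-(y)$, so $\mathcal J_-(y)=\mathcal J_-$. Finally, the gradients indexed by $\mathcal E$ span $L$ at every point of $U$, which gives CRSC at $y$. $\square$

**Theorem 5.3.** *If CRSC holds at $x$, there is $\alpha>0$ such that $\operatorname{dist}(y,F)\le\alpha\,r(y)$ for all $y$ near $x$.*

*Proof.* Set

$$
z=y-Py+t\,d,\qquad t=r(y)+M\|Py\|.\tag{7}
$$

For $y$ close to $0$, the points $y$, $y-Py$ and $z$ lie in $U$. In particular, $z$ satisfies the constraints that are inactive at $0$. Since $Pz=0$, identity (5) gives $f_\ell(z)=0$ for $\ell\in\mathcal E$. For $j\in\mathcal J_+$, the mean value theorem gives

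$$
f_j(z)\le f_j(y-Py)-t\le f_j(y)+M\|Py\|-t\le0.
$$

So $z$ is feasible, and by (6),

$$
\|z-y\|\le\|Py\|+t\|d\|\le\Big(\frac1c+\Big(1+\frac Mc\Big)\|d\|\Big)\,r(y).\qquad\square
$$

This completes the proof of the Main Theorem.

**Remark 5.4.** Formula (7) also gives the error bound of [2] under *constrained CRSC* (see also [4, Definition 3.3]). That condition asks for a set $K\subset\mathcal E$ such that:

- the gradients indexed by $K$ have constant rank near $x$;
- $L_K=\operatorname{span}_+(K\cap\mathcal I,K\cap\mathcal J_-;x)$ is a subspace;
- the gradients indexed by $\mathcal E$ have constant rank near $x$ on the set $N=\{y\mid f_\ell(y)=0,\ \ell\in K\}$.

Choose $B\subset\mathcal E$ by extending a basis of $L_K$, indexed in $K$, to a basis of $L$. Use coordinates adapted to $B$, and let $Q$ be the orthogonal projection onto $L_K$. The proof of Lemma 5.1, applied to $K$, shows that $\|Qy\|=O(r(y))$ and that $L_K^\perp\subset N$ near $0$.

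Hence (4) holds on $L_K^\perp$ near $0$. This subspace is invariant under $P$, so the same proof gives (5) and (6) at its points near $0$. Since $r$ is locally Lipschitz,

$$
\|Py\|\le\|Qy\|+\|P(y-Qy)\|\le\|Qy\|+c^{-1}r(y-Qy)=O(r(y)).
$$

The proof of Theorem 5.3 now applies, because it uses (5) only at $z\in L^\perp\subset L_K^\perp$.

### 5.2 Algorithms

Section 5.2 of [8] treats sequential quadratic programming, interior point, augmented Lagrangian and inexact restoration methods. CPG enters those convergence results through the implication from AKKT to KKT, which Theorem 3.1 supplies. Showing that a given method produces AKKT points requires assumptions and arguments specific to that method, and we do not reprove those parts.

## 6 Conclusion

For $C^1$ data, the main properties of CRSC and CPG follow from making a basis of the subspace component linear. Under CPG, inequality (3) then gives both Abadie's condition and the passage from AKKT to KKT. Under CRSC, the constraints in $\mathcal I\cup\mathcal J_-$ depend only on the projection onto $L$, and the residual controls that projection. This gives local stability and the error bound. The implication from RCPLD to CRSC needs no change of variables and reduces to a single elimination step.
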